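# A LEAVE-ONE-OUT PROOF FOR SIEVE ESTIMATION WITH BIVARIATE INTERVAL CENSORED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu and Gao used empirical process theory to derive a convergence rate for the monotone spline estimator of a marginal distribution function with case 2 interval censored data. We give a short elementary proof, which adds two first-order optimality conditions and takes the trace of a projection matrix. We assume that the distribution function is $p$ times continuously differentiable with derivative bounded away from zero, that the monitoring times are separated and interior, and that the splines have order at least $\max\{p,2\}$ and nonrandom quasi-uniform knots. With $p_n\to\infty$ basis functions, the mean squared error at the monitoring times is then $O(p_n^{-2p}+p_n/n)$, which contains the original rate. Under the Clayton copula model, and if $p_n/n\to0$, consistency of the two-stage estimator of the association parameter follows without further regularity conditions.

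2010 Mathematics Subject Classification: 62N01, 62G20.

Keywords and phrases: association parameter, case 2 interval censored data, copula model, leave-one-out method, spline-based sieve estimator.

## 1. Introduction

An event time is case 2 interval censored when a subject is examined twice, and one learns only whether the event came before, between or after the examinations. Pairs of such times occur, for instance, in AIDS trials that follow viral shedding in both blood and urine [4]. Groeneboom and Wellner [6] treat nonparametric maximum likelihood for a single event time.

For two event times, Shih and Louis [10] estimated the margins first and a copula parameter second, and Sun et al. [11] carried this approach over to case 2 data. Wu and Gao [15] used monotone splines in the first stage. Their Theorem 1 gives the marginal rate $O_p(n^{-\min\{p\nu,(1-\nu)/3\}})$ for a sieve with dimension of order $n^\nu$, $\nu\le1/(4p)$. The proof uses two bracketing calculations, Glivenko-Cantelli and Donsker theorems, a preliminary consistency argument, a comparison of the $L_2$ and supremum norms, and a general rate theorem. Their Theorem 2, on the association parameter, is referred to the argument in [11]. Entropy methods also give the rates for related spline sieves in Zhang et al. [17] and Wu and Zhang [16]. For mixtures of $D$ arbitrary densities, Compton et al. [2] reach the order $D/n$ in squared Hellinger distance through a local entropy bound and a tournament of tests.

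The work closest to ours in method comes from learning theory. Koren and Levy [7] and Gonen and Shalev-Shwartz [5] obtained risk bounds of order $D/n$ for $D$-dimensional convex problems by deleting one observation at a time. Agarwal and Gonen [1] related the effect of a deletion to leverage scores. We borrow both ideas. The argument in [5] passes through Lipschitz and strong convexity constants, a condition number and a preconditioning step. For the logarithmic loss it needs the likelihood to be bounded away from zero over the whole sieve, which fails for the plain monotone sieve. We also borrow the ratio $(g-f)/(g+f)$ from the theory of convex likelihood classes; see van de Geer [12].

In this paper, we divide each likelihood term by its fitted value. The total effect of all deletions can then be read off from two first-order conditions, with no loss constants and no lower bound on the fitted likelihood. This has three consequences under the conditions of Section 3. The marginal rate is proved without any entropy bound, maximal inequality or limit theorem, and the only results quoted are textbook properties of $B$-splines. The rate holds for all $0<\nu<1$, with $(1-\nu)/2$ in place of $(1-\nu)/3$. Finally, conditions (C4), (D1) and (D2) of [15] are not needed.

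Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their scope. Complete proofs are in the Appendix.

## 2. Spline-Based Semiparametric Estimation

### 2.1. Model and likelihood

The event times $(T_1,T_2)$ have marginal distribution functions $F_{0,1},F_{0,2}$ and are independent of the monitoring times $(U_1,V_1,U_2,V_2)$. For $r=1,2$, put $J_r=1,2$ or $3$ according as $T_r\le U_r$, $U_r<T_r\le V_r$ or $T_r>V_r$. The data are $n$ independent copies of $(U_r,V_r,J_r)_{r=1,2}$. Their common law is $P$ and their empirical measure is $\mathbb P_n$. The likelihood of one marginal observation under a distribution function $F$ is

$$
f_F(u,v,1)=F(u),\qquad f_F(u,v,2)=F(v)-F(u),\qquad f_F(u,v,3)=1-F(v). \tag{1}
$$

The joint survival function is $C_{\alpha_0}(1-F_{0,1},1-F_{0,2})$, where $0<\alpha_0<\infty$ and

$$
C_\alpha(x,y)=(x^{-\alpha}+y^{-\alpha}-1)^{-1/\alpha}
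$$

is the Clayton copula. With $C_0(x,y)=xy$ and $C_\infty(x,y)=\min\{x,y\}$, this family is continuous in $\alpha\in[0,\infty]$; see [8].

Given margins $F_1,F_2$, let $I_r$ be $[1-F_r(U_r),1]$, $[1-F_r(V_r),1-F_r(U_r)]$ or $[0,1-F_r(V_r)]$ according as $J_r=1,2$ or $3$. Its length is $f_{F_r}(U_r,V_r,J_r)$. The likelihood of one bivariate observation is

$$
q(\alpha,F_1,F_2)=\text{the mass that } C_\alpha \text{ assigns to } I_1\times I_2. \tag{2}
$$

This expresses the nine cases of formula (3) in [15] at once.

### 2.2. Sieve estimation for the marginal distribution functions

We describe the first margin; the second is treated in the same way. Let $N_1,\dots,N_{p_n}$ be the normalized $B$-splines of fixed order $l$ for the nonrandom knots

$$
L_1=t_1=\dots=t_l<t_{l+1}<\dots<t_{p_n}<t_{p_n+1}=\dots=t_{p_n+l}=R_1 .
$$

Write $\underline h_n$ and $h_n$ for the smallest and largest of the gaps $t_{i+1}-t_i$, $l\le i\le p_n$. For $b\ge0$, set

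$$
\Omega_n(b)=\Big\{\sum_{i=1}^{p_n}\beta_iN_i:\ \beta_1\ge0,\ \ \beta_{p_n}\le1,\ \ \beta_{i+1}-\beta_i\ge \frac{b\,\underline h_n}{l}\ \text{ for } 1\le i<p_n\Big\}.
$$

Its members are nondecreasing with values in $[0,1]$. The estimator $\hat F_{n,1}$ is any measurable choice of a maximizer of $\mathbb P_n\log f_F(U_1,V_1,J_1)$ over $F\in\Omega_n(b)$.

The sieves $\Omega_{n,1}$ and $\Omega'_{n,1}$ of [15] correspond to $b=0$ and $b=b_0$, with $b_0$ as in (C1) below. Restricting their members to the range of the monitoring times, as is done there, changes neither the likelihood nor the distance used below.

### 2.3. Estimator of the association parameter

Put $\hat q_\alpha=q(\alpha,\hat F_{n,1},\hat F_{n,2})$. The two-stage estimator $\hat\alpha$ maximizes $\mathbb P_n\log\hat q_\alpha$. The maximum may be taken over $[0,\infty]$, or over any subset that contains $\alpha_0$ and on which it is attained. We use only

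$$
\mathbb P_n\log\hat q_{\hat\alpha}\ge\mathbb P_n\log\hat q_{\alpha_0}. \tag{3}
$$

## 3. Asymptotic Properties

We need four of the conditions of [15], and keep their labels.

(C1) $F_{0,1}'\ge b_0>0$ on $[L_1,R_1]$.

(C2) $F_{0,1}$ is $p$ times continuously differentiable on $[L_1,R_1]$, where $p\ge1$.

(C3) Almost surely, $l_1\le U_1$ and $U_1+\eta\le V_1\le r_1$, for constants $l_1>L_1$, $r_1<R_1$ and $\eta>0$.

(C5) The ratio $h_n/\underline h_n$ is bounded.

The error is measured by

$$
d_1(F,G)=\big(\|F-G\|^2_{L_2(P_{U_1})}+\|F-G\|^2_{L_2(P_{V_1})}\big)^{1/2},
$$

and $d_2$ is the corresponding distance for the second margin.

**Theorem 1.** *Assume (C1)-(C3) and (C5). Let $l\ge\max\{p,2\}$, $0\le b\le b_0$ and $p_n\to\infty$. Then*

$$
E\,d_1^2(\hat F_{n,1},F_{0,1})=O\big(p_n^{-2p}+p_n/n\big).
$$

*In particular, if $p_n\asymp n^\nu$ with $0<\nu<1$, then*

$$
d_1(\hat F_{n,1},F_{0,1})=O_p\big(n^{-\min\{p\nu,\,(1-\nu)/2\}}\big).
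$$

**Remark 1.** Since $(1-\nu)/2>(1-\nu)/3$, this contains Theorem 1 of [15]. There the number of knots is likewise of the order $n^\nu$, and the proof takes $l\ge p+2$. The choice $\nu=1/(2p+1)$, which is outside the range covered there, gives the familiar rate $n^{-p/(2p+1)}$.

**Theorem 2.** *Suppose that both margins satisfy the assumptions of Theorem 1, with sieve dimensions that are $o(n)$. Under the Clayton model, every estimator $\hat\alpha\in[0,\infty]$ satisfying (3) converges in probability to $\alpha_0$.*

**Remark 2.** This contains Theorem 2 of [15]. The density bounds (C4) on the monitoring times, the derivative bounds (D1) and the information condition (D2) are not assumed.

## 4. Discussion

The probabilistic content of Theorem 1 lies in Lemma 1 below. That lemma uses only convexity of the sieve, its dimension, and the fact that the likelihood (1) is affine in $F$. Splines enter only through the approximation error in Lemma 2. The Jackson theorem quoted for this purpose in [15] does not address the constraints on the coefficients, so we verify them.

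As in the theory of [15], the knots are nonrandom. Knots placed at sample quantiles would move when an observation is deleted, and are not covered. We also do not address asymptotic normality of $\hat\alpha$.

## References

[1] N. Agarwal and A. Gonen, Optimal sketching bounds for exp-concave stochastic minimization, arXiv:1805.08268, 2018.

[2] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, Ratio covers of convex sets and optimal mixture density estimation, arXiv:2602.16142, 2026.

[3] C. de Boor, A Practical Guide to Splines, revised edition, Springer, New York, 2001.

[4] W. B. Goggins and D. M. Finkelstein, A proportional hazards model for multivariate interval-censored failure time data, Biometrics 56 (2000), 940-943.

[5] A. Gonen and S. Shalev-Shwartz, Average stability is invariant to data preconditioning: Implications to exp-concave empirical risk minimization, J. Mach. Learn. Res. 18 (2018); arXiv:1601.04011.

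[6] P. Groeneboom and J. A. Wellner, Information Bounds and Nonparametric Maximum Likelihood Estimation, Birkhäuser, Basel, 1992.

[7] T. Koren and K. Y. Levy, Fast rates for exp-concave empirical risk minimization, Advances in Neural Information Processing Systems 28 (2015).

[8] R. B. Nelsen, An Introduction to Copulas, Springer, New York, 2006.

[9] L. Schumaker, Spline Functions: Basic Theory, Wiley, New York, 1981.

[10] J. H. Shih and T. A. Louis, Inferences on the association parameter in copula models for bivariate survival data, Biometrics 51 (1995), 1384-1399.

[11] L. Sun, L. Wang and J. Sun, Estimation of the association for bivariate interval-censored failure time data, Scand. J. Statist. 33 (2006), 637-649.

[12] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, Cambridge, 2000.

[13] A. W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998.

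[14] A. Wald, Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist. 20 (1949), 595-601.

[15] Y. Wu and X. Gao, Sieve estimation with bivariate interval censored data, J. Statist. Adv. Theory Appl. 5 (2011), 37-61.

[16] Y. Wu and Y. Zhang, Partially monotone tensor spline estimation of the joint distribution function with bivariate current status data, Ann. Statist. 40 (2012), 1609-1636.

[17] Y. Zhang, L. Hua and J. Huang, A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data, Scand. J. Statist. 37 (2010), 338-354.

## Appendix

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent with density $f_0$ relative to a measure $\mu$. Let $\mathcal P=\{f_\beta:\beta\in B\}$ be a family of probability densities, where $B\subset\mathbb R^D$ is compact and convex and $f_\beta(x)$ is affine in $\beta$ for each $x$. If $\hat f$ is a maximum likelihood estimator in $\mathcal P$, then for every strictly positive $g\in\mathcal P$,*

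$$
E\int\frac{(g-\hat f)^2}{g+\hat f}\,d\mu\le\frac{32D}{n+1}+4\int\frac{(f_0-g)^2}{g}\,d\mu .
$$

**Proof.** Because $g>0$, every $\hat f(X_i)$ is positive. Differentiating the log-likelihood along the segment from $\hat f$ to $f$ gives the first-order condition

$$
\sum_{i=1}^n\frac{f(X_i)}{\hat f(X_i)}\le n\qquad\text{for all } f\in\mathcal P. \tag{4}
$$

Add an independent observation $X_{n+1}$, keeping $\mathcal P$ fixed. Let $\tilde f$ maximize the likelihood of all $n+1$ observations. Let $\hat f_k$ be the estimator $\hat f$ computed from the $n$ observations other than $X_k$, and put $y_k=1-\hat f_k(X_k)/\tilde f(X_k)$.

*Step 1: the total effect of the deletions.* Fix $k$ and write $x_i=\hat f_k(X_i)/\tilde f(X_i)$ for $1\le i\le n+1$. Condition (4), for $\tilde f$ and for $\hat f_k$, gives $\sum_ix_i\le n+1$ and $\sum_{i\ne k}1/x_i\le n$. Adding these,

$$
\sum_{i\ne k}\frac{(1-x_i)^2}{x_i}\le1-x_k=y_k .
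$$

Hence $0\le y_k\le1$, and so every $x_i<3$. The vector $z=(1-x_i)_{i\le n+1}$ therefore satisfies $|z|^2\le3y_k+y_k^2\le4y_k$.

This vector lies in the span of the vectors $\big((f-f^*)(X_i)/\tilde f(X_i)\big)_{i\le n+1}$, $f,f^*\in\mathcal P$. The span has dimension at most $D$ and does not depend on $k$. Let $H$ be the orthogonal projection onto it, and $e_k$ the $k$th unit vector. By the Cauchy-Schwarz inequality,

$$
y_k^2=\langle z,He_k\rangle^2\le|z|^2H_{kk}\le4y_kH_{kk}.
$$

Thus $y_k\le4H_{kk}$, and $\sum_ky_k\le4\operatorname{tr}H\le4D$.

*Step 2: averaging.* With $w_k=g(X_k)/\tilde f(X_k)>0$,

$$
\frac{g-\hat f_k}{g+\hat f_k}(X_k)=\frac{w_k-1}{w_k+1}+\frac{2w_ky_k}{(w_k+1)(w_k+1-y_k)}\le\frac{w_k-1}{2}+2y_k .
$$

Condition (4) for $\tilde f$ gives $\sum_k(w_k-1)\le0$, so the left sides sum to at most $8D$. Each $\hat f_k$ is distributed as $\hat f$ and is independent of $X_k$. Taking expectations,

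$$
E\int\frac{g-\hat f}{g+\hat f}\,f_0\,d\mu\le\frac{8D}{n+1}. \tag{5}
$$

Now write $f_0=\frac12(g+\hat f)+\frac12(g-\hat f)+(f_0-g)$. The first term contributes $\frac12\int(g-\hat f)\,d\mu=0$ to the integral in (5). Since $(g-\hat f)(f_0-g)\ge-\frac14(g-\hat f)^2-(f_0-g)^2$, the other two contribute at least

$$
\frac14\int\frac{(g-\hat f)^2}{g+\hat f}\,d\mu-\int\frac{(f_0-g)^2}{g}\,d\mu .\qquad\square
$$

The next lemma uses the standard quasi-interpolant, through two facts about $B$-splines of order $l\ge2$.

(B1) [3, Chapter IX] The $N_i$ are nonnegative, vanish outside $[t_i,t_{i+l}]$ and sum to one, and $N_1(L_1)=N_{p_n}(R_1)=1$. Their span contains the polynomials of degree less than $l$. In particular, $t=\sum_i\xi_iN_i(t)$ with $\xi_i=(t_{i+1}+\dots+t_{i+l-1})/(l-1)$.

(B2) [9, Theorem 4.41] There are linear functionals $\lambda_i$ on $C[L_1,R_1]$ such that $\lambda_iN_j=1_{\{i=j\}}$ and $|\lambda_i\phi|\le K_l\max_{[t_i,t_{i+l}]}|\phi|$, where $K_l$ depends only on $l$.

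**Lemma 2.** *Under the assumptions of Theorem 1, for all large $n$ there is $G_n\in\Omega_n(b)$ with $\|G_n-F_{0,1}\|_\infty=O(p_n^{-p})$ on $[L_1,R_1]$.*

**Proof.** By (C5), $h_n=O(\underline h_n)=O(1/p_n)$. Put $\beta_i=\lambda_iF_{0,1}$, $S=\sum_i\beta_iN_i$ and $\rho=\|S-F_{0,1}\|_\infty$. If $\tau$ is the Taylor polynomial of $F_{0,1}$ of degree $p-1$ at $t$, then

$$
S(t)-F_{0,1}(t)=\sum_i\lambda_i(F_{0,1}-\tau)\,N_i(t).
$$

Only indices with $t\in[t_i,t_{i+l}]$ contribute, so (B1) and (B2) give $\rho=O(h_n^p)$.

Next, on $[t_i,t_{i+l+1}]$ the function $F_{0,1}$ differs from its tangent line at $t_{i+1}$ by $o(h_n)$, uniformly in $i$. Applying $\lambda_{i+1}-\lambda_i$ gives, for $1\le i<p_n$,

$$
\beta_{i+1}-\beta_i=F'_{0,1}(t_{i+1})\,\frac{t_{i+l}-t_{i+1}}{l-1}+o(h_n)\ge\Big(\frac{b_0}{l-1}-o(1)\Big)\underline h_n .
$$

Also $\beta_1=S(L_1)\ge-\rho$ and $\beta_{p_n}=S(R_1)\le1+\rho$. Since $b_0/(l-1)>b/l$, the spline $G_n=(S+\rho)/(1+2\rho)$ belongs to $\Omega_n(b)$ for large $n$. It satisfies $\|G_n-F_{0,1}\|_\infty\le2\rho$. $\square$

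**Proof of Theorem 1.** Let $\mu$ be the product of the law of $(U_1,V_1)$, on the region specified in (C3), and counting measure on $\{1,2,3\}$. Then $(U_1,V_1,J_1)$ has density $f_0=f_{F_{0,1}}$, and by (C1),

$$
f_0\ge c:=b_0\min\{l_1-L_1,\ \eta,\ R_1-r_1\}>0 .
$$

Take $G_n$ from Lemma 2, and put $g=f_{G_n}$ and $\varepsilon_n=\|G_n-F_{0,1}\|_\infty$. Then $|g-f_0|\le2\varepsilon_n$. For large $n$ we thus have $g\ge c/2$ and $\int(f_0-g)^2/g\,d\mu\le24\varepsilon_n^2/c$.

Apply Lemma 1 to $\{f_F:F\in\Omega_n(b)\}$, with $D=p_n$ and $\hat f=f_{\hat F_{n,1}}$. Using $g+\hat f\le2$ and keeping only the first and third cases of (1),

$$
E\,d_1^2(\hat F_{n,1},G_n)\le2E\int\frac{(g-\hat f)^2}{g+\hat f}\,d\mu\le\frac{64p_n}{n+1}+\frac{192\varepsilon_n^2}{c}.
$$

Since $d_1(G_n,F_{0,1})\le\sqrt2\,\varepsilon_n=O(p_n^{-p})$, the triangle inequality gives the first assertion. Markov's inequality gives the second. $\square$

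**Proof of Theorem 2.** We replace the estimated margins by the true ones, and then follow the compactness argument of Wald [14]. Throughout, $n$ is large and $K$ is a constant that may change from line to line. Put $q_\alpha=q(\alpha,F_{0,1},F_{0,2})$, $\hat f_r=f_{\hat F_{n,r}}(U_r,V_r,J_r)$ and

$$
\delta=\sum_{r=1}^2\big(|\hat F_{n,r}-F_{0,r}|(U_r)+|\hat F_{n,r}-F_{0,r}|(V_r)\big).
$$

Theorem 1 gives $P\delta\to_p0$. Each $|\hat F_{n,r}-F_{0,r}|$ has total variation at most $2$ on $[L_r,R_r]$. Integration by parts therefore bounds $|(\mathbb P_n-P)\delta|$ by twice the sum of the Kolmogorov distances between the empirical and true distribution functions of the four monitoring times. Hence $\mathbb P_n\delta\to_p0$, by the classical Glivenko-Cantelli theorem. Moreover, $\mathbb P_n(1/\hat f_r)\le K$, by (4) applied to the density $g\ge c/2$ of the preceding proof.

We need three properties of the copula.

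(i) $|\hat q_\alpha-q_\alpha|\le\delta$ for all $\alpha$. Indeed, the two rectangles in (2) differ within strips of total width at most $\delta$, and $C_\alpha$ has uniform margins.

(ii) For $x,y\in(0,1)$, $C_\alpha(x,y)$ is strictly increasing in $\alpha$. To see this, let $0<\alpha<\alpha'<\infty$, $s=\alpha'/\alpha$, $A=x^{-\alpha}$ and $B=y^{-\alpha}$. Strict convexity of $t^s$ gives $(A+B-1)^s>A^s+B^s-1$, that is, $C_\alpha<C_{\alpha'}$. The endpoints $0$ and $\infty$ follow by continuity.

(iii) $\hat q_{\alpha_0}\ge(\hat f_1\hat f_2)^{1+\alpha_0}/(1+\alpha_0)$, and likewise $q_{\alpha_0}\ge1/K$. Indeed, since $C_{\alpha_0}(x,y)\ge xy$, the copula density satisfies

$$
(1+\alpha_0)(xy)^{-1-\alpha_0}C_{\alpha_0}(x,y)^{1+2\alpha_0}\ge(1+\alpha_0)(xy)^{\alpha_0},
$$

and $\int_Ix^{\alpha_0}dx\ge|I|^{1+\alpha_0}/(1+\alpha_0)$ for every interval $I\subset[0,1]$.

Let $\theta=1/(3+3\alpha_0)$. By (i), (iii) and $|x^\theta-y^\theta|\le|x-y|^\theta$, at every sample point and for every $\alpha$,

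$$
\Big|\Big(\frac{\hat q_\alpha}{\hat q_{\alpha_0}}\Big)^\theta-\Big(\frac{q_\alpha}{q_{\alpha_0}}\Big)^\theta\Big|\le\Big(\frac{2\delta}{\hat q_{\alpha_0}q_{\alpha_0}}\Big)^\theta\le K\delta^\theta\hat f_1^{-1/3}\hat f_2^{-1/3}.
$$

By the Hölder and Jensen inequalities, the empirical mean of the right side is at most $K(\mathbb P_n\delta)^\theta=o_p(1)$. By (3) and the arithmetic-geometric mean inequality, $\mathbb P_n(\hat q_{\hat\alpha}/\hat q_{\alpha_0})^\theta\ge1$. Therefore

$$
\mathbb P_n(q_{\hat\alpha}/q_{\alpha_0})^\theta\ge1-o_p(1).
$$

The law of large numbers holds uniformly over a uniformly bounded family of functions that depends continuously on a parameter in a compact metric space [13, Example 19.8]. This applies to $(q_\alpha/q_{\alpha_0})^\theta$, $\alpha\in[0,\infty]$. So the continuous function $M(\alpha)=P(q_\alpha/q_{\alpha_0})^\theta$ satisfies $M(\hat\alpha)\ge1-o_p(1)$.

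Given the monitoring times, $q_\alpha$ and $q_{\alpha_0}$ are probability vectors on the nine values of $(J_1,J_2)$, and $q_{\alpha_0}$ is the true one. If $\alpha\ne\alpha_0$, they differ at $(3,3)$ by (ii), because $0<F_{0,r}(V_r)<1$. Hence

$$
M(\alpha)=E\sum_{j_1,j_2}q_\alpha^\theta\,q_{\alpha_0}^{1-\theta}<E\sum_{j_1,j_2}\{\theta q_\alpha+(1-\theta)q_{\alpha_0}\}=1 .
$$

By compactness, the supremum of $M$ outside any open neighborhood of $\alpha_0$ is less than $1$. It follows that $\hat\alpha\to_p\alpha_0$. $\blacksquare$
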